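# HIGH ORDER CRITICAL BANDWIDTHS AND THE ZEROS OF THE MOMENT GENERATING FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every derivative of a Gaussian scale space surface loses zero crossings as the bandwidth grows, so every order $m$ of differentiation has its own sequence of critical bandwidths. We ask what these bandwidths measure when $m$ is large. For the smooths of a nondegenerate distribution with compact support, which include kernel density estimates, the $k$-th critical bandwidth of order $m$ is asymptotic to $\sqrt m/|\zeta_k|$. Here $\zeta_k$ is the $k$-th smallest zero of the moment generating function in the upper half plane. This holds whenever $k=o(m)$, and for a finite data set that range is exact. The result extends to Priestley-Chao and Gasser-Müller regression when the real zeros of the corresponding transform are simple. At a fixed bandwidth $h$, the $m$-th derivative of any of these smooths has $m+\{1+o(1)\}L\sqrt m/(\pi h)$ zero crossings, where $L$ is the diameter of the support. We also obtain a limit distribution for the empirical critical bandwidths and show that, under a tail condition, Silverman's statistic of infinite order separates normal from non-normal populations.

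## 1 Introduction : Critical Bandwidths of Higher Order

Counting the features that survive a given amount of smoothing is a standard way to look for structure in data [see e.g. Silverman (1981), Minnotte and Scott (1993), Lindeberg (1994)]. With the Gaussian kernel, modes disappear at a sequence of "critical bandwidths" and never return. Chaudhuri and Marron (2000) placed this fact in the framework of scale space theory. They pointed out that zero crossings of derivatives of every order describe structure in a curve, and their Theorem 2.1 gives the same monotonicity for every order $m$. Each order therefore has its own critical bandwidths and its own version of the "mode tree". For $m=1$ these describe peaks and valleys, and for $m=2$ points of inflexion. What do they describe as $m\to\infty$?

We show that they describe the complex zeros of the moment generating function. As an example, take two observations at $\pm1$. The empirical moment generating function is $\cosh s$, whose zeros in the upper half plane are $\zeta_k=i(k-\frac12)\pi$. The third derivative of the kernel density estimate loses a pair of zero crossings at each of the bandwidths $(3\mp\sqrt6)^{-1/2}$, that is, at $1.35$ and $0.43$. The numbers $\sqrt{m+1}/|\zeta_k|$ for $m=3$ and $k=1,2$ are $1.27$ and $0.42$. We will see that this agreement becomes asymptotically exact for every sample with at least two distinct values.

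Most earlier work on such counts concerns $m=1$ [see e.g. Mammen, Marron and Fisher (1992), Hall, Minnotte and Zhang (2004), Kashyap and Krishnapur (2020), Geshkovski, Rigollet and Sun (2024)]. The closest results involving all orders concern *bell-shaped* functions, whose $m$-th derivative has exactly $m$ sign changes for every $m$. Hirschman (1950) proved that these cannot have compact support, and Kwaśnicki (2020) and Kwaśnicki and Simon (2022) characterized them. The characterization excludes non-real zeros of the moment generating function. It thus implies that the first critical bandwidth of a nondegenerate compactly supported distribution tends to infinity with $m$, but it gives neither a rate nor a count of the extra zero crossings. We obtain both.

The idea of counting the real zeros of a combination of oscillating functions through the zeros of an auxiliary function in a disc is familiar for finite combinations of orthogonal polynomials [see e.g. Peherstorfer (1995)]. Our other tools, namely the Prüfer angle, the forcing of sign changes by orthogonality, and limits of subharmonic functions, are also classical. Their consequences for scale space appear to be new.

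Section 2 treats bandwidths of order $\sqrt m$, where the count can be found exactly. Section 3 treats smaller bandwidths, and Section 4 gives statistical applications. All proofs are in Section 5.

## 2 The Largest Critical Bandwidths

Let $\mu$ be a finite real signed measure whose support is compact and has diameter $L>0$. Let $\phi_h$ be the $N(0,h^2)$ density, and put
$$f_h(x)=\int\phi_h(x-y)\,\mu(dy),\qquad M(s)=\int e^{sy}\mu(dy),\quad s\in\mathbb C .$$
Taking $\mu=n^{-1}\sum\delta_{X_i}$ gives the kernel density estimate, and $\mu=n^{-1}\sum Y_i\delta_{X_i}$ gives the Priestley-Chao estimate. Taking $\mu=\sum(Y_{i+1}-Y_i)\delta_{t_i}$ gives the first derivative of the Gasser-Müller estimate with cut points $t_i$. The theoretical scale space surfaces arise on replacing $\mu$ by its expectation, conditional on the design in regression.

**Condition A1 :** *The measure $\mu$ has constant sign in some neighborhood of each of the two extreme points of its support.*

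**Condition A2 :** *The real zeros of $M$ are simple.*

Both conditions hold when $\mu\ge0$. Condition A1 also holds whenever the support is finite. In that case A2 holds with probability one if the weights have a joint density, because the weights violating it lie in a smooth one-parameter family of subspaces of codimension two.

Under A1, $M$ has a finite number $\rho$ of real zeros, and $\rho=0$ if $\mu\geq 0$. List the zeros in the open upper half plane, with multiplicity, so that $|\zeta_1|\le|\zeta_2|\le\cdots$, and let $N(r)=\#\{k:|\zeta_k|<r\}$. By the Cartwright-Levinson theorem [see Levin (1996), Lecture 17], $M$ has $\{1+o(1)\}Lr/\pi$ zeros in $|s|<r$ as $r\to\infty$. Hence
$$|\zeta_k|\sim 2\pi k/L\qquad(k\to\infty).\tag{1}$$

Let $Z_m(h)$ be the number of sign changes of the $m$-th derivative $f_h^{(m)}$ on the whole line. It is nonincreasing in $h$, since Gaussian convolution diminishes variation [see Karlin (1968)]. Define the *$k$-th critical bandwidth of order $m$* by
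$$h_{k,m}=\sup\{h>0: Z_m(h)\ge m+\rho+2k\},\qquad k\ge1,$$
with $\sup\emptyset=0$. For a density estimate, $h_{k,1}$ is Silverman's critical bandwidth for $k$ modes.

**Theorem 2.1 :** *(a) Assume A1 and A2, and let $r>0$ differ from every $|\zeta_k|$. Then for all large $m$,*
$$Z_m\big(\sqrt{m+1}/r\big)=m+\rho+2N(r).\tag{2}$$
*(b) For every $a>0$ there is a constant $C(a)$ with the following property. If $\mu$ is a probability measure carried by $[-R,R]$ and $0<r\le a/R$, then (2) holds for every $m$ such that $(m+1)\min_{|s|=r}|M(s)|\ge C(a)$.*

Thus the $m$-th derivative at bandwidth $h$ counts the zeros of $M$ in a disc of radius $\sqrt{m+1}/h$. Smoothing shrinks the disc, and two zero crossings are lost each time a conjugate pair of zeros leaves it. The next theorem says when and where this happens. Call $\zeta_k$ *regular* if it is simple and $\zeta_k,\bar\zeta_k$ are the only zeros of that modulus.

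**Theorem 2.2 :** *Assume A1 and A2, fix $k$, and let $m\to\infty$. Then $h_{k,m}/\sqrt m\to1/|\zeta_k|$. If $\zeta_k$ is regular, then for large $m$ the function $f_h^{(m)}$ with $h=h_{k,m}$ has a multiple real zero, and for any choice $x_{k,m}$ of such a zero,*
$$h_{k,m}^2=\frac m{|\zeta_k|^2}+O(1),\qquad x_{k,m}=2m\,\mathrm{Re}\frac1{\zeta_k}+O(1).$$

The points $(x_{k,m},h_{k,m})$ are the order $m$ analogs of the degenerate critical points at which the mode tree branches. For regular $\zeta_k$ the theorem gives
$$1-\frac{x_{k,m}}m\,s+\frac{h_{k,m}^2}m\,s^2\ \longrightarrow\ \Big(1-\frac s{\zeta_k}\Big)\Big(1-\frac s{\bar\zeta_k}\Big).$$
In the limit, the coordinates of a branch point are the coefficients of a quadratic factor of $M$.

## 3 Zero Crossings at Smaller Bandwidths

Theorem 2.1 requires $h$ to be of order $\sqrt m$. The following result covers a much wider range, which includes every fixed bandwidth. It needs no smoothness or discreteness of $\mu$.

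**Theorem 3.1 :** *Assume A1. If $m\to\infty$ and $h=h_m$ satisfies $h\sqrt m\to\infty$ and $h/\sqrt m\to0$, then*
$$Z_m(h)-m\ \sim\ \frac{L\sqrt m}{\pi h}.$$

To first order, the excess count in this range depends on $\mu$ only through the diameter of its support. For a data set, the individual spacings appear when $h$ is of order $m^{-1/2}$. Let $\sigma$ be the semicircle distribution, with density $(2\pi)^{-1}\sqrt{4-t^2}$ on $[-2,2]$.

**Theorem 3.2 :** *Let the support of $\mu$ consist of $n\ge2$ points, with consecutive spacings $d_1,\dots,d_{n-1}$. If $m\to\infty$ and $h/\sqrt m\to0$, then*
$$Z_m(h)-m\ \sim\ m\sum_{i=1}^{n-1}\sigma\Big(\Big[-\frac{d_i}{2h\sqrt m},\frac{d_i}{2h\sqrt m}\Big]\Big).$$

These two results show how many of the critical bandwidths are governed by the zeros of $M$.

**Theorem 3.3 :** *Assume A1 and A2, and let $m\to\infty$ and $k=k_m\ge1$. If $k=o(m)$, then*
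$$h_{k,m}\sim\sqrt m/|\zeta_k|.\tag{3}$$
*If $\mu$ has finite support, then (3) holds only if $k=o(m)$.*

Compactness of the support is used throughout these sections. The Poisson distribution, for example, is not a Gaussian law and yet has a moment generating function without zeros. The growth of its critical bandwidths is a question that we leave open.

## 4 Some Applications

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$, and let $\hat h_{k,m}$ be the critical bandwidths of the kernel density estimate. One might expect them to become harder to estimate as $m$ increases. In fact, for compactly supported $F$, the order may grow arbitrarily fast with the sample size.

**Theorem 4.1 :** *Let $F$ be nondegenerate with compact support, and suppose that the zero $\zeta=\zeta_k$ of its moment generating function $M$ is regular. If $m,n\to\infty$, then*
$$\hat h_{k,m}/\sqrt m=1/|\zeta|+O_P(n^{-1/2}+m^{-1}).$$
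*If also $m/\sqrt n\to\infty$, then $\sqrt n\,(|\zeta|\hat h_{k,m}/\sqrt m-1)$ converges weakly to a centered normal distribution whose variance is that of $\mathrm{Re}\,[e^{\zeta X_1}/\{\zeta M'(\zeta)\}]$.*

Whatever $F$ may be, Theorem 2.2 applies to any sample with two distinct values. So $H_n=\lim_{m\to\infty}\hat h_{1,m}/\sqrt m$ exists, and it can be computed from the smallest zero of $\sum e^{sX_i}$ without any smoothing. Silverman's $\hat h_{1,1}$ is designed to detect departure from unimodality. Its infinite order version $H_n$ detects departure from normality.

**Theorem 4.2 :** *If $F$ is normal with standard deviation $\tau>0$, then $H_n\sqrt{\log n}\to\tau$ in probability. If $F$ is neither normal nor degenerate and $E\exp(|X_1|^p)<\infty$ for some $p>1$, then $H_n$ converges almost surely to a positive constant.*

For normal data, $\sum e^{sX_i}$ is the partition function of the random energy model, whose zeros were described by Derrida (1991) and Kabluchko and Klimovsky (2014). The fact about these zeros that we need is theirs, and we include a short proof for completeness.

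## 5 Appendix : The Proofs

Translating $\mu$ changes neither $Z_m(h)$ nor the zeros of $M$, and it shifts $x_{k,m}$ by a constant. We therefore take the extreme points of the support to be $\pm R$, so that $L=2R$. In Theorem 2.1(b) we only need the support to lie in $[-R,R]$. Write
$$r=\frac{\sqrt{m+1}}h,\qquad \ell=h\sqrt{m+1},\qquad \psi=\phi_h^{(m)},\qquad u(x)=f_h^{(m)}(x)=\int\psi(x-y)\mu(dy).$$
Thus $r\ell=m+1$. We often use the coordinate $z=x/\ell$. For $z\notin[-2,2]$, let
$$q_-(z)=\int\frac{\sigma(dt)}{z-t},\qquad q_+(z)=z-q_-(z).$$
These are the roots of $q^2-zq+1=0$, with $|q_-|<1<|q_+|$. Their real parts have the sign of $\mathrm{Re}\,z$.

We use two standard facts.

**(H)** The Hermite polynomial $He_m$ has $m$ simple zeros in $(-2\sqrt m,2\sqrt m)$. After division by $\sqrt m$, their empirical distribution tends to $\sigma$ [see Szegő (1975), Deift (1999)]. In particular $\psi(\ell z)$ is a constant multiple of $e^{-(m+1)z^2/2}\prod_{j=1}^m(z-z_j)$ with $|z_j|<2$, and
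$$-\frac{\psi'(\ell z)}{\psi(\ell z)}=r\Big\{z-\frac1{m+1}\sum_{j=1}^m\frac1{z-z_j}\Big\}.\tag{4}$$
The zeros of $\psi'$ also lie in $(-2\ell,2\ell)$.

**(S)** Let $U_m$ be subharmonic and locally uniformly bounded above in a domain. Unless $U_m\to-\infty$ locally uniformly, a subsequence converges in $L^1_{loc}$ to a subharmonic $U$, and along it $\limsup U_m\le U$ everywhere [see Hörmander (1990), Theorem 4.1.9]. The Riesz measures $\Delta U_m/2\pi$ then converge vaguely. For holomorphic $A$, the Riesz measure of $\log|A|$ counts the zeros of $A$.

**Lemma 5.1 :** *Under A1 there is a constant $\kappa=\kappa(\mu)$ such that every real zero of $u$ satisfies $|x|<R+\ell(3+\kappa/r)$.*

**Proof :** Choose $\delta\in(0,R)$ so that $\mu$ has constant sign within distance $\delta$ of each of $\pm R$. Let $x\ge R+\ell(3+\kappa/r)$. By (4), $\log|\psi(x-y)|$ has derivative at least $\kappa$ in $y\in[-R,R]$. The contribution of $[R-\delta,R]$ to $u(x)$ thus has modulus at least
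$$|\psi(x-R+\delta)|\,e^{\kappa\delta/2}\,|\mu|([R-\delta/2,R]).$$
The remainder has modulus at most $|\psi(x-R+\delta)|\,\|\mu\|$. So $u(x)\neq0$ if $\kappa$ is large enough. The left side is symmetric. □

We next compare the planar curves $v=(\psi,-\psi'/r)^T$ and $w=(u,-u'/r)^T$. The first never vanishes. Differentiating $h^2\phi_h'=-x\phi_h$ a total of $m+1$ times gives $\psi''+(x/h^2)\psi'+r^2\psi=0$, that is,
$$v'(x)=-rJ(x/\ell)v(x),\qquad J(z)=\begin{pmatrix}0&1\\-1&z\end{pmatrix}.$$
The eigenvalues of $J(z)$ are $e^{\pm i\theta}$ if $z=2\cos\theta$, and $q_\pm(z)$ otherwise.

It follows that $v(\ell z-y)=\Phi(y)v(\ell z)$, where $\Phi'(y)=rJ(z-y/\ell)\Phi(y)$ and $\Phi(0)=I$. The coefficient matrix differs from $rJ(z)$ by $|y|r^2/(m+1)$ in operator norm. Comparing $\Phi(y)$ with $e^{yrJ(z)}$ by variation of constants and integrating against $\mu$, we find that $w(\ell z)=T(z)v(\ell z)$ for a matrix $T(z)$ with
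$$\|T(z)-M(rJ(z))\|\le\frac{\|\mu\|\,a^2e^{4a+a^2}}{m+1}\qquad(-3\le z\le3,\ rR\le a).\tag{5}$$
Here $M(rJ)=\int e^{yrJ}\mu(dy)$. From now on we regard $v$ and $w$ as functions of $z$.

**Lemma 5.2 :** *Let $2<b\le3$, and let $\nu$ be the number of all zeros of $M$ in $|s|<r$. Suppose that*

*(i) $M(r)>0$, and $M$ has no zero on the circle $|s|=r$ or on the segments $\pm[rq_-(b),rq_+(b)]$;*

*(ii) $\|T(z)-M(rJ(z))\|\,\|M(rJ(z))^{-1}\|<1$ for $-b\le z\le b$;*

*(iii) $w(b)$ lies in the same open quadrant as $v(b)$, and $w(-b)$ in the same open quadrant as $(-1)^\nu v(-b)$.*

*Then $u$ has exactly $m+\nu$ zeros in $[-b\ell,b\ell]$, and they are simple.*

**Proof :** Call a continuous path $p:[-b,b]\to\mathbb R^2\setminus\{0\}$ *admissible* if $p(b)$ is not a negative multiple of $v(b)$ and $p(-b)$ is not a negative multiple of $(-1)^\nu v(-b)$. Let $\alpha_p(z)$ be the continuous angle from $v(z)$ to $p(z)$, normalized by $|\alpha_p(b)|<\pi$. The property
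$$|\alpha_p(-b)+\nu\pi|<\pi\tag{6}$$
is preserved by deformation through admissible paths.

First we check (6) for $p=J^\nu v$. Let $\vartheta(z,e)$ be the angle from $e=(e_1,e_2)^T\neq0$ to $J(z)e$. We have $e\cdot J(z)e=ze_2^2$, and $J(0)$ is the rotation by $-\pi/2$. So $\vartheta$ can be chosen continuous, with values in $[-\pi/2,\pi/2]$ for $z\ge0$ and in $[-3\pi/2,-\pi/2]$ for $z\le0$. Then
$$\Theta(z,e)=\sum_{j=0}^{\nu-1}\vartheta(z,J(z)^je)$$
is a continuous angle from $e$ to $J(z)^\nu e$. At eigenvectors, $\Theta(b,e)=0$ and $\Theta(-b,e)=-\nu\pi$. The matrices $J(b)^\nu$ and $(-J(-b))^\nu$ have positive eigenvalues, so they reverse no vector. By connectedness of $\mathbb R^2\setminus\{0\}$, we get $|\Theta(b,e)|<\pi$ and $|\Theta(-b,e)+\nu\pi|<\pi$ for all $e$. Thus $J^\nu v$ is admissible and satisfies (6).

The union of the closed disc and the segments in (i) is star shaped. In a neighborhood of it we can write $M(s)=e^{\gamma(s)}\prod_{j=1}^\nu(s-\omega_j)$, with $\gamma$ holomorphic and real on the real axis. For $0\le\lambda\le1$ put
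$$M_\lambda(s)=e^{\lambda\gamma(s)}\prod_{j=1}^\nu(s-\lambda\omega_j),\qquad w_\lambda=M_\lambda(rJ)v.$$
The points $\lambda\omega_j$ avoid the circle and the segments, so the real matrices $M_\lambda(rJ(z))$ are invertible. Their eigenvalues are positive at $z=b$ and have sign $(-1)^\nu$ at $z=-b$. Hence every $w_\lambda$ is admissible, and (6) passes from $w_0=r^\nu J^\nu v$ to $w_1$.

By (ii), $\|w-w_1\|<\|w_1\|$. Every convex combination of $w$ and $w_1$ is therefore nonzero and makes an angle less than $\pi/2$ with $w$. By (iii) it is admissible, so $w$ satisfies (6).

Since $w\ne0$, the zeros of $u$ are simple. They are the points where $\arg w\in\pi/2+\pi\mathbb Z$, and at each of them $d\arg w/dx=r>0$. The same is true of $\psi$ and $v$, so $\arg v$ crosses exactly $m$ of these levels. Take $\arg w=\arg v+\alpha_w$. By (iii) and (6), $\arg w(b)$ and $\arg v(b)$ lie between the same consecutive multiples of $\pi/2$, and so do $\arg w(-b)+\nu\pi$ and $\arg v(-b)$. Therefore $\arg w$ crosses exactly $m+\nu$ levels. □

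For Section 3 we also need the Cauchy transforms
$$\chi(x)=\int\frac{\psi(t)}{x-t}\,dt,\qquad G(x)=\int\frac{u(t)}{x-t}\,dt=\int\chi(x-y)\mu(dy),\qquad \mathrm{Im}\,x>0.$$
Put $\psi_+=\psi$ and $\psi_-=\chi$. Let $\Omega_+=\mathbb C\setminus[-2,2]$, and let $\Omega_-$ be the union of the open upper half plane and the two discs $|z\mp10|<1$.

**Lemma 5.3 :** *For large $m$, the function $\psi_\pm(\ell z)$ extends holomorphically without zeros to $\Omega_\pm$. Its argument is constant up to $o(1)$ on each of $(9,11)$ and $(-11,-9)$, and its logarithmic derivative in $z$ is $-(m+1)\{q_\pm(z)+o(1)\}$, locally uniformly. Consequently, if also $\ell\to\infty$, then*
$$\frac{\psi_\pm(\ell z-y)}{\psi_\pm(\ell z)}=\exp\big[ry\{q_\pm(z)+o(1)\}\big]\tag{7}$$
*uniformly for $|y|\le R$ and $z$ in compact subsets of $\Omega_\pm$.*

**Proof :** For $\psi_+$, use (H) and (4). For $\psi_-$, recall that $\psi$ is orthogonal to polynomials of degree less than $m$. Applying this to $\{He_m(x/h)-He_m(t/h)\}/(x-t)$ shows that $\chi(\ell z)$ is a real constant times $g_m(z)/\prod_j(z-z_j)$, where
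$$g_m(z)=\int\frac{p_m(t)}{z-t}\,dt,\qquad p_m(t)=\frac{\sqrt{m+1}}{m!}\,He_m(t\sqrt{m+1})^2\,\phi_1(t\sqrt{m+1}).$$
The function $p_m$ is a probability density. In the upper half plane, $\mathrm{Im}\,g_m<0$ and $|g_m'|\le|\mathrm{Im}\,g_m|/\mathrm{Im}\,z$, so $g_m'/g_m$ is locally bounded uniformly in $m$.

By (H), for complex $t$,
$$|p_m(t)|\le\sqrt{m+1}\,\big\{e(|t|+2)^2e^{-\mathrm{Re}(t^2)/2}\big\}^{m+1}.$$
Move the path of integration onto the lower halves of the circles $|t\mp10|=2$. This continues $g_m$ into the two discs, and the last bound shows that there
$$g_m(z)=\int_{-8}^8\frac{p_m(t)}{z-t}\,dt+o(1),\qquad \int_{-8}^8p_m(t)\,dt\to1 .$$
So on $|z\mp10|\le1$ the function $g_m$ is bounded and bounded away from zero, and it is real up to $o(1)$ at real points. Thus $g_m'/g_m$ is locally bounded throughout $\Omega_-$, and (H) gives the logarithmic derivative. Integrating it from $z$ to $z-y/\ell$ gives (7). □

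**Lemma 5.4 :** *If $G$ has at least $j$ zeros in the upper half plane, counted with multiplicity, then $Z_m(h)\ge m+2j$.*

**Proof :** Let $\xi_1,\dots,\xi_j$ be such zeros, and let $Q(t)=\prod_i(t-\xi_i)(t-\bar\xi_i)$, which is positive on the real line. The function $u$ is real and orthogonal to polynomials of degree less than $m$. Partial fractions therefore give $\int uP/Q=0$ for every polynomial $P$ of degree less than $m+2j$. If $u$ had fewer than $m+2j$ sign changes, we could choose such a $P\not\equiv0$ with $uP\ge0$. This is impossible because $u\not\equiv0$. □

**Proof of Theorem 2.1 :** For (a) we prove a stronger claim, which will be used again.

*Claim. Let $r_0>0$ with $M(\pm r_0)\ne0$. There is a constant $C=C(\mu,r_0)$ such that, for any sequence $r=r_m\to r_0$, equation (2) holds for all large $m$ with $(m+1)\min_{|s|=r}|M(s)|\ge C$.*

Replacing $\mu$ by $-\mu$ if necessary, assume $M(r_0)>0$. Choose $b\in(2,3]$ so close to 2 that $M$ has no zero on $\pm[r_0q_-(b),r_0q_+(b)]$. Then (i) of Lemma 5.2 holds for all large $m$ under consideration.

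Fix a small $\eta>0$. For $2-\eta\le|z|\le b$, the matrix $M(rJ(z))$ is bounded and its determinant is bounded away from zero. For $|z|\le2-\eta$, the matrix $J(z)$ is diagonalizable with bounded condition number. Hence, with $C_1=C_1(\mu,r_0)$,
$$\|M(rJ(z))^{-1}\|\le\begin{cases}C_1,&2-\eta\le|z|\le b,\\ C_1/|M(re^{i\theta})|,&z=2\cos\theta,\ |z|\le2-\eta.\end{cases}\tag{8}$$
Together with (5), this gives (ii) when $C$ is large.

Since $\ell=(m+1)/r\to\infty$, (4) and (7) show that both $u(\ell z)/\psi(\ell z)$ and $u'(\ell z)/\psi'(\ell z)$ tend to $M(r_0q_+(z))$, locally uniformly in $\Omega_+$. This limit is positive at $z=b$ and has sign $(-1)^\nu$ at $z=-b$, which gives (iii). So $u$ has $m+\nu$ simple zeros with $|z|\le b$.

By Lemma 5.1, the remaining real zeros have bounded $z$. By Hurwitz's theorem, A2 and symmetry under conjugation, they are simple and correspond one to one to the real zeros of $M$ with $|s|>r_0$. This step does not use the lower bound on $\min|M|$. Adding the two counts proves the Claim.

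Part (a) follows when $M(\pm r)\ne0$. Otherwise, apply that case to slightly smaller and slightly larger radii and use the monotonicity of $Z_m$.

For (b), take $b=3$. Since $|M|\le e^a$ on the circle, choosing $C(a)\ge ae^a$ ensures that $m+1\ge a$, and so $\ell\ge R$. For $|x|\ge3\ell$, each of $\psi(x-y)$ and $\psi'(x-y)$ then has constant sign in $|y|\le R$. Hence $u$ has no zero there. Also $M>0$ on the real line, so $\nu$ is even and (i) and (iii) hold.

To check (ii), let $s$ be an eigenvalue of $rJ(z)$, so that $|s|\le3r$. If $R\,|\mathrm{Im}\,s|\le1$, then $\mathrm{Re}\,M\ge e^{-3a}\cos1$ at both eigenvalues. Since $\|M(rJ)\|\le e^{4a}$, the inverse of $M(rJ)$ is then bounded in terms of $a$. Otherwise the eigenvalues of $J$ lie on the unit circle at distance at least $2/a$ from each other, and diagonalization gives $\|M(rJ)^{-1}\|\le C_2(a)/|M(s)|$. In both cases (5) gives (ii) for a suitable $C(a)$. □

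**Proof of Theorem 2.2 :** We have $N(r)\le k-1$ for $r<|\zeta_k|$ and $N(r)\ge k$ for $r>|\zeta_k|$. The first assertion follows from Theorem 2.1(a) and monotonicity.

If $\zeta_k$ is regular, then $\min_{|s|=r}|M(s)|\ge c\,\big|r-|\zeta_k|\big|$ for some $c>0$ and all $r$ near $|\zeta_k|$. Apply the Claim with $r=|\zeta_k|\pm C/(cm)$. This gives $\sqrt{m+1}/h_{k,m}=|\zeta_k|+O(1/m)$, and hence the formula for $h_{k,m}^2$.

Now let $h=h_{k,m}$. By Lemma 5.1, the real zeros of $u$ stay in a compact set when $h$ is slightly varied. If they were all simple, $Z_m$ would be constant near $h_{k,m}$, contrary to the definition of $h_{k,m}$. So there is a multiple zero $x=\ell z$.

For large $m$ the zeros with $|z|>b$ are simple, as shown above, so $|z|\le b$. Since $T(z)v(z)=0$, (5) implies that $\|M(rJ(z))^{-1}\|\ge c'm$ for some $c'>0$, where the norm is read as infinite for a singular matrix. By (8), $z=2\cos\theta$ with $0<\theta<\pi$ and $M(re^{i\theta})=O(1/m)$. Regularity gives $re^{i\theta}=\zeta_k+O(1/m)$. Finally,
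$$x=2\ell\cos\theta=2(m+1)\,\mathrm{Re}\frac1{re^{i\theta}}=2m\,\mathrm{Re}\frac1{\zeta_k}+O(1).\qquad\square$$

**Proof of Theorem 3.1 :** Here $r\to\infty$ and $\ell\to\infty$. Put
$$U_m^+(z)=\frac1r\log\Big|\frac{u(\ell z)}{\psi(\ell z)}\Big|,\qquad U_m^-(z)=\frac1r\log\Big|\frac{G(\ell z)}{\chi(\ell z)}\Big|,\qquad U^\pm=R\,|\mathrm{Re}\,q_\pm| .$$
On any relatively compact subdomain of $\Omega_\pm$, the function $U_m^\pm$ is subharmonic for large $m$, and $U_m^\pm\le U^\pm+o(1)$ by (7).

This bound is attained at $z=\pm10$. Indeed, let $q=q_\pm(10)>0$ and $0<\epsilon<\delta$, with $\delta$ as in Lemma 5.1. At $z=10$ the ratios in (7) have argument $o(1)$. Their integral against $\mu$ therefore has modulus at least
$$\tfrac12|\mu|([R-\epsilon,R])\,e^{r\{(R-\epsilon)q-o(1)\}}-\|\mu\|\,e^{r\{(R-\delta)q+o(1)\}} .$$
As $\epsilon$ is arbitrary, $U_m^\pm(10)\to U^\pm(10)$. The point $-10$ is treated in the same way.

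By (S), every subsequence has a further subsequence with a subharmonic limit. This limit is at most $U^\pm$ and equals it at $10$ and $-10$. The parts of $\Omega_\pm$ to the right and to the left of the imaginary axis are connected, and $U^\pm$ is harmonic on each. The maximum principle forces equality on both parts. Hence
$$U_m^\pm\to U^\pm\quad\text{in }L^1_{loc}(\Omega_\pm).\tag{9}$$

*Lower bound.* For $t>0$ we have $q_-(it)=-i\omega(t)$, where $\omega(t)=(\sqrt{t^2+4}-t)/2$ decreases from 1 to 0. The horizontal derivative of $U^-$ jumps by $2R|\omega'(t)|$ at $it$. So $U^-$ has Riesz mass $R/\pi$ in the upper half plane. By (9), $G$ has at least $\{R/\pi-o(1)\}r$ zeros there, and Lemma 5.4 gives
$$Z_m(h)\ge m+\{L/\pi-o(1)\}r .$$

*Upper bound.* For $|t|<2$ we have $q_+(t\pm i0)=(t\pm i\sqrt{4-t^2})/2$. So $U^+$ extends continuously to $\mathbb C$. Computing the jumps of its normal derivative, we find that its Riesz measure $\Lambda$ has a locally bounded linear density on the imaginary axis, has density $R|t|/(2\pi\sqrt{4-t^2})$ on $[-2,2]$, and vanishes elsewhere. In particular $\Lambda([-4,4])=2R/\pi$.

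Let $0\le\beta\le1$ be smooth and compactly supported in $\mathbb C$, and equal to 1 near $[-4,4]$. By Lemma 5.1, all real zeros of $u(\ell z)$ eventually lie in $[-4,4]$, as do the $m$ zeros of $\psi(\ell z)$. Since $\Delta\beta$ has compact support in $\Omega_+$, (9) yields
$$\frac{Z_m(h)-m}r\le\frac1r\Big\{\sum_{u(\ell z)=0}\beta(z)-m\Big\}=\frac1{2\pi}\int U_m^+\,\Delta\beta\ \longrightarrow\ \int\beta\,d\Lambda .$$
As the support of $\beta$ shrinks to $[-4,4]$, the right side tends to $L/\pi$. □

**Proof of Theorem 3.2 :** Passing to subsequences, we may assume $\ell\to c\in[0,\infty]$. For $c=\infty$ the assertion is Theorem 3.1, because $\sigma$ has density $1/\pi$ at zero.

Let $0<c<\infty$. Denote the support points by $y_1<\dots<y_n$, and put $a_i=y_i/c$ and $e_i=d_i/(2c)$. By Lemma 5.3, after adding suitable constants, $(m+1)^{-1}\log|\psi_\pm(\ell z)|$ tends locally uniformly in $\Omega_\pm$ to $V_\pm$, where
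$$V_-(z)=-\int\log|z-t|\,\sigma(dt),\qquad V_+(z)=-\tfrac12\mathrm{Re}(z^2)-V_-(z).$$
Both functions are even in $\mathrm{Re}\,z$, with horizontal derivative $-\mathrm{Re}\,q_\pm$. For non-real $z$, the value $V_\pm(z-a_i)$ is thus a strictly decreasing function of $|\mathrm{Re}\,z-a_i|$.

Consequently, off the real axis and the vertical lines bisecting consecutive $a_i$, one term dominates each of the finite sums $u(\ell z)$ and $G(\ell z)$. With the same added constants, $(m+1)^{-1}\log|u(\ell z)|$ and $(m+1)^{-1}\log|G(\ell z)|$ converge almost everywhere to $W_+$ and $W_-$, where
$$W_\pm(z)=\max_iV_\pm(z-a_i).$$
The first sequence is locally bounded above in $\mathbb C$ by (H), and the second in the upper half plane. By (S), the convergence holds in $L^1_{loc}$ on those domains.

In the open vertical strip where $a_i$ is nearest, the Riesz measure of $W_+$ is $\sigma$ translated by $a_i$. This Riesz measure has no atoms on the bisectors, since $W_+$ is continuous. Its mass on the real axis is therefore $1+\sum_i\sigma([-e_i,e_i])$. The real zeros of $u(\ell z)$ are bounded by Lemma 5.1, so this mass is an upper bound for $\limsup Z_m(h)/m$.

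The Riesz mass of $W_-$ on the upper half of the $i$-th bisector is
$$\frac1\pi\int_0^\infty\mathrm{Re}\,q_-(e_i+\sqrt{-1}\,t)\,dt=\frac12\int\mathrm{sign}(e_i-y)\,\sigma(dy)=\frac12\sigma([-e_i,e_i]).$$
Lemma 5.4 now gives the matching lower bound.

Finally let $c=0$. Monotonicity and the preceding case, with a small positive $c$, give $\liminf Z_m(h)/m\ge n$. On the other hand, $e^{x^2/(2h^2)}u(x)$ is a sum of $n$ exponentials with polynomial coefficients of degree $m$. Repeated use of Rolle's theorem therefore gives
$$Z_m(h)\le n(m+1)-1,\tag{10}$$
which completes the proof. □

**Proof of Theorem 3.3 :** Let $k=o(m)$. Passing to subsequences, we may assume that $k$ is constant or tends to infinity. The first case is Theorem 2.2. In the second, fix $0<\epsilon<1$ and take $r=(1\pm\epsilon)2\pi k/L$. Then $r\to\infty$ and $\ell\to\infty$, so Theorem 3.1 gives $Z_m(h)-m\sim2k(1\pm\epsilon)$. Hence $\sqrt{m+1}/h_{k,m}$ eventually lies between these two values of $r$, and (1) gives (3).

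Now let the support be finite, and suppose that $k/m\to t\in(0,\infty]$ along a subsequence. If $t=\infty$, then eventually $h_{k,m}=0$ by (10). Otherwise take $h=\lambda\sqrt m/|\zeta_k|$. By (1) and Theorem 3.2,
$$\frac{Z_m(h)-m}m\to\sum_i\sigma\Big(\Big[-\frac{\pi td_i}{\lambda L},\frac{\pi td_i}{\lambda L}\Big]\Big).$$
Since $\sigma([-e,e])<2e/\pi$ for $e>0$, this limit is less than $2t$ at $\lambda=1$, and hence also at some $\lambda<1$. For that $\lambda$ we eventually have $h_{k,m}\le\lambda\sqrt m/|\zeta_k|$, so (3) fails. □

**Proof of Theorem 4.1 :** Let $M_n(s)=n^{-1}\sum e^{sX_i}$. Almost surely $M_n\to M$ locally uniformly. By Hurwitz's theorem, for large $n$ the $k$-th zero $\hat\zeta$ of $M_n$ is regular, and $\hat\zeta\to\zeta$. Moreover $M_n(s)/\{(s-\hat\zeta)(s-\overline{\hat\zeta})\}$ converges uniformly to a function without zeros on a thin closed annulus around $|s|=|\zeta|$. So for all large $n$ and all $r$ in a fixed neighborhood of $|\zeta|$,
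$$\min_{|s|=r}|M_n(s)|\ge c\,\big|r-|\hat\zeta|\big|,$$
with a nonrandom $c>0$. The constant in Theorem 2.1(b) does not depend on the sample. Hence, uniformly in large $m$ and $n$,
$$\sqrt{m+1}/\hat h_{k,m}=|\hat\zeta|+O(1/m).$$

Taylor expansion gives $\hat\zeta-\zeta=-\{1+o(1)\}M_n(\zeta)/M'(\zeta)$, and $M_n(\zeta)$ is an average of bounded i.i.d. variables with mean zero. Therefore
$$\frac{|\zeta|\hat h_{k,m}}{\sqrt m}-1=\mathrm{Re}\,\frac{M_n(\zeta)}{\zeta M'(\zeta)}+o_P(n^{-1/2})+O_P(m^{-1}).$$
Both assertions follow from the central limit theorem. □

**Proof of Theorem 4.2 :** By Theorem 2.2, $1/H_n$ is the smallest modulus of a zero of $M_n$. In the non-normal case, the tail condition makes $M$ entire of finite order. If $M$ had no zeros, it would be the exponential of a polynomial by Hadamard's theorem. Marcinkiewicz's theorem [see Lukacs (1970)] says that this polynomial has degree at most two, which is excluded. So $M$ has a zero. Almost sure locally uniform convergence of $M_n$ and Hurwitz's theorem then give $H_n\to1/|\zeta_1|$.

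In the normal case we may take $F=N(0,1)$. Put $t=\sqrt{\log n}$ and $D_n(s)=e^{-s^2/2}M_n(s)-1$. Then $E|D_n(s)|^2=(e^{|s|^2}-1)/n$. Cauchy's formula on the circle of radius $t-1$ gives
$$E\sup_{|s|\le t-2}|D_n(s)|\le te^{1/2-t}\to0 .$$
Thus $1/H_n\ge t-2$ with probability tending to one.

For the reverse bound, fix $\epsilon>0$ and let $B_n(s)=\sqrt n\,M_n\{s+i(1+\epsilon)t\}$. Locally uniformly in $s$ and $s'$,
$$EB_n(s)\to0,\qquad E\{B_n(s)B_n(s')\}\to0,\qquad E\{B_n(s)\overline{B_n(s')}\}\to e^{(s+\bar s')^2/2}.$$
The fourth absolute moments of the exponentials being summed do not depend on $n$, so Lyapunov's theorem applies. The second moment bounds and Montel's theorem give tightness in the space of entire functions. Hence $B_n$ converges weakly to $e^{s^2/2}\sum_{j\ge0}\xi_js^j/\sqrt{j!}$, with i.i.d. standard complex normal $\xi_j$. This Gaussian entire function almost surely has a zero [see Hough, Krishnapur, Peres and Virág (2009)]. By Hurwitz's theorem, $1/H_n\le(1+\epsilon)t+O_P(1)$. □
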